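\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Convergence Proof for Differentially Private Federated Learning under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mohammadi, Bai, Fan, Song, Yi, and Liu stated an $\mathcal{O}(1/T)$ error bound for federated learning with compressed updates, partial participation, $E$ local iterations per round, heterogeneous data, and Gaussian privacy noise. This paper gives a short proof that follows a single device through a single round. For every $E\geq2$ we obtain their inequality exactly as printed, without using smoothness, the variance bound, or the heterogeneity bound. The argument also improves the drift term from order $(E-1)^2/T$ to order $E/T$. We require bounded gradients only along the iterates, because a global bound contradicts strong convexity. Under this requirement the printed inequality needs two corrections when $E=1$. We prove the corrected inequality and show by examples that neither correction can be omitted.
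\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Differential Privacy, Communication Constraints, Convergence Analysis, Incremental Methods
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning, $N$ devices fit a common model with the help of a parameter server while their data stay in place~\cite{mcmahan}. Device $i\in[N]=\{1,\dots,N\}$ holds a dataset $\mathcal{D}_i$. For a sample-wise loss $\ell$, the task is to find the minimizer $\bx^*\in\mathbb{R}^d$ of
\begin{equation}
f(\bx)=\frac1N\sum_{i=1}^N f_i(\bx),\qquad f_i(\bx)=\EE_{\xi\sim\mathcal{D}_i}\,\ell(\bx;\xi).
\end{equation}
Three features of practical systems complicate the analysis.

\subsection{Communication Overhead}
To save uplink capacity, updates are quantized, only $M$ devices transmit in each round, and each of them runs $E$ iterations of stochastic gradient descent (SGD) between transmissions. FedPaq~\cite{fedpaq} combines these three measures.

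\subsection{Training Variance}
Quantization and device sampling add variance to the server's update. Local iterations also add bias, since devices with different data drift toward different minimizers. Controlling this drift is the main difficulty.

\subsection{Local Differential Privacy}
A device that does not trust the server can add Gaussian noise to its update before quantizing it. Mohammadi \emph{et al.}~\cite{source} call the resulting method privacy-augmented FedPaq. Their main result, \cite[Theorem~1]{source}, bounds its mean squared error for strongly convex losses.

\subsection{Contributions}
We prove a sharper bound in three steps. Privacy noise and quantization error split off by orthogonality. Jensen's inequality then replaces the server's average by one random device, whose progress follows from convexity alone. A scalar recursion finishes the proof.

We never average local models within a round or compare two devices, and the learning rate need not be small. The mini-batches of a round may also be dependent. This is useful because the algorithm takes them from one common subsample, so its local gradients need not be conditionally unbiased.

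For $E\geq2$, our entire bound is below one term of the bound in~\cite{source}. For $E=1$ that term vanishes. The method is then mini-batch SGD with added noise, and a standard estimate replaces the middle step.

\subsection{Related Works}
We refer throughout to the arXiv version of~\cite{source}, which states the theorem without a proof. The form of its bound is closest to those of Li \emph{et al.}~\cite{li} and Reisizadeh \emph{et al.}~\cite{fedpaq}. Following Stich~\cite{stich}, the analysis in~\cite{li} tracks a virtual average of all local models. It combines a descent lemma for learning rates at most $1/(4L)$ with separate lemmas on gradient variance, divergence among devices, and device sampling. It covers neither compression nor privacy. The analysis in~\cite{fedpaq} includes compression, but it assumes identically distributed data and starts after an initial number of rounds.

The tools used here are known. The local estimate in Step~2 is a mean-square version of the inequality of Nedi\'c and Bertsekas for one cycle of the incremental subgradient method~\cite[Lemma~2.1]{nedic}, and we prove it in full. The closest federated argument is that of Rahimi and Kalogerias~\cite{rahimi}, who also apply Jensen's inequality at the server and then unroll the local iterations. They obtain an $\mathcal{O}(1/\sqrt K)$ rate over $K$ rounds for averaged iterates and convex losses, with conditionally unbiased gradients and without compression or privacy. Separating the quantization error is standard~\cite{fedpaq}, as is the induction in Step~3~\cite{nemirovski}. Our contribution is to show that these tools suffice for the theorem of~\cite{source}, including its constants.

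\section{Privatized Federated Learning under Communication Constraints}

\subsection{Federated Learning Algorithm}
Training lasts $T\geq E$ iterations, grouped into $K=\lfloor T/E\rfloor$ rounds, and starts from a fixed $\bx_0$. The learning rate in round $k=0,1,\dots$ and its total over the round are
\begin{equation}
\eta_k=\frac{4}{\mu E(k+4)},\qquad \alpha_k:=E\eta_k=\frac{4}{\mu(k+4)},\qquad\text{so that}\quad 1-\mu\alpha_k=\frac{k}{k+4}.
\end{equation}
Here $\mu$ is the strong convexity constant. Write $f_i(\cdot\,;\xi)$ for the average loss on a mini-batch $\xi$. Device $i$ sets $\by^{(i)}_{k,0}=\bx_k$ and computes
\begin{equation}
\by^{(i)}_{k,t+1}=\by^{(i)}_{k,t}-\eta_k\bg^{(i)}_{k,t},\qquad
\bg^{(i)}_{k,t}=\nabla f_i\big(\by^{(i)}_{k,t};\xi^{(i)}_{k,t}\big),\qquad 0\leq t<E.
\end{equation}
We define these vectors whether or not the device is scheduled. The server draws a uniformly random set $\cS_k$ of $M$ devices and forms
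\begin{equation}
\bx_{k+1}=\bx_k+\frac1M\sum_{i\in\cS_k}Q\big(\by^{(i)}_{k,E}-\bx_k+\bz^{(i)}_k\big),\qquad
\bz^{(i)}_k\sim\mathcal{N}(\mathbf{0},\tau_k^2\mathbf{I}),
\end{equation}
where $Q$ is a random compressor. This is \cite[Algorithm~2]{source}.

The $E$ mini-batches of one device in one round are identically distributed uniform samples of size $b$ from $\mathcal{D}_i$. They may depend on each other in any way. Apart from this, all random choices are independent.

\subsection{Privacy Measure}
As in~\cite{source}, the devices have equal weights and use the same perturbation. With $n=|\mathcal{D}_i|$ and subsampling ratio $\gamma=Eb/n$, the prescribed noise variance for privacy parameters $(\epsilon,\delta)$ is
\[
\tau_k^2=8\gamma^2\Delta_k^2\ln(1.25\gamma/\delta)/\epsilon^2 .
\]
The sensitivity $\Delta_k$ is left implicit in~\cite{source}. We take $\Delta_k=2\alpha_kG$, the largest possible distance between two updates made of $E$ gradients of norm at most $G$. Then
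\begin{equation}\label{eq:rho}
\frac{d\tau_k^2}{M}=\rho\,\alpha_k^2G^2,\qquad \rho:=\frac{32\,d\,\gamma^2\ln(1.25\gamma/\delta)}{M\epsilon^2}.
\end{equation}
Any other fixed multiple of $\alpha_kG$ would only change the value of $\rho$. Like the theorem of~\cite{source}, our results concern convergence and not the privacy guarantee itself.

\section{Convergence of Privatized FedPaq}

We keep the numbering of the assumptions in~\cite{source}.

\begin{assumption}\label{as:smooth}
The gradient of $\ell(\cdot\,;\xi)$ is $L$-Lipschitz for every sample $\xi$.
\end{assumption}

\begin{assumption}\label{as:convex}
The function $\ell(\cdot\,;\xi)$ is $\mu$-strongly convex for every sample $\xi$, where $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:variance}
At every fixed $\bx$, the mini-batch gradient $\nabla f_i(\bx;\xi)$ has mean $\nabla f_i(\bx)$ and variance at most $\sigma^2/b$.
\end{assumption}

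\begin{assumption}\label{as:Q}
For some $q\in[0,1]$ and all $\bx$, we have $\EE Q(\bx)=\bx$ and $\EE\|Q(\bx)-\bx\|^2\leq q\|\bx\|^2$.
\end{assumption}

\begin{assumption}\label{as:het}
For all $\bx$, we have $\frac1N\sum_{i}\|\nabla f_i(\bx)-\nabla f(\bx)\|^2\leq\lambda^2$.
\end{assumption}

\begin{assumption}\label{as:G}
For some $G>0$, we have $\EE\|\bg^{(i)}_{k,t}\|^2\leq G^2$ for all $i\in[N]$, $0\leq k\leq K$, and $0\leq t<E$.
\end{assumption}

\begin{remark}
In~\cite{source}, the last bound is imposed at every $\bx\in\mathbb{R}^d$. With strong convexity this would give $\mu\|\bx-\bx^*\|\leq G$ for all $\bx$, which is impossible (see also~\cite{nguyen}). Read literally, the theorem is therefore vacuously true, and we make no use of that fact. Assumption~\ref{as:G} is the version along the iterates, used in~\cite{li} and quoted in \cite[Remark~4]{source}. Section~\ref{sec:eval} shows that it is compatible with the other assumptions.
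\end{remark}

Put $r_k=\EE\|\bx_k-\bx^*\|^2$. The inequality printed in \cite[Theorem~1]{source} is
\begin{equation}\label{eq:source}
\begin{aligned}
r_K\leq{}&\frac{16E^2}{T^2}\,r_{k_0}
+\frac{16}{\mu^2}\Big(\frac{2qG^2}{M}+\frac{qG^2}{N}\Big)\frac ET
+\frac{16}{\mu^2}\Big(\frac{4e\sigma^2}{bM}+\frac{3L\lambda^2}{\mu}+\frac{\sigma^2}{bN}\Big)\frac1T\\
&+\frac{128e\lambda^2}{\mu^2M}\,\frac{E-1}{T}
+\frac{128G^2}{\mu^2}\,\frac{(E-1)^2}{T}
+\frac{4096\,dG^2b^2(1+q)\ln\big(\frac{1.25Eb}{n\delta}\big)}{Mn^2\epsilon^2}\,\frac{E^3}{T}.
\end{aligned}
\end{equation}
Its last term equals $128(1+q)\rho G^2E/T$. The index $k_0$ is not defined in~\cite{source}. It matters only when $E=1$. In that case we allow any integer $k_0\geq4L/\mu-4$, which includes the choice made in~\cite{fedpaq}. For $T\geq k_0$, put
\[
P=\prod_{k=k_0}^{T-1}\frac{k}{k+4}=\frac{k_0(k_0+1)(k_0+2)(k_0+3)}{T(T+1)(T+2)(T+3)}.
\]

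\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth}--\ref{as:G} hold, and put $W=\big(q/M+(1+q)\rho\big)G^2$.

(a) For every $E\geq1$ and $T\geq E$,
\begin{equation}\label{eq:main}
r_K\leq\frac{16\,(G^2+W)}{3\mu^2(K+3)}.
\end{equation}

(b) If $E\geq2$, then \eqref{eq:source} holds as printed, for every $T\geq E$ and every $k_0$.

(c) If $E=1$ and $T\geq k_0\geq4L/\mu-4$, then
\begin{equation}\label{eq:one}
r_T\leq P^2\,r_{k_0}+\frac{16}{3\mu^2(T+3)}\Big(\frac{\sigma^2}{bM}+\frac{\lambda^2}{M}+W\Big).
\end{equation}
In particular, whenever $P\leq4/T$, inequality \eqref{eq:source} holds with its last term multiplied by $1/(24\mu^2)$.
\end{theorem}

\begin{remark}
The condition $P\leq4/T$ is met once $T\geq(k_0+3)^{4/3}$, and the extra factor can be dropped when $\mu^2\geq1/24$. In general, \eqref{eq:source} is false for $E=1$ if either correction is omitted. Section~\ref{sec:eval} gives the counterexamples.
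\end{remark}

\subsection{Proof of Parts (a) and (b)}

Minkowski's inequality and Assumption~\ref{as:G} give
\begin{equation}\label{eq:move}
\EE\|\by^{(i)}_{k,t}-\bx_k\|^2\leq(t\eta_kG)^2,\qquad 0\leq t\leq E.
\end{equation}

\emph{Step 1: Noise and compression.}
Write $\bx_{k+1}=\bar\by+\bar\bz+\bar\bw$, where the three terms are the averages over $\cS_k$ of the final local models, the noise vectors, and the quantization errors. Given everything computed before them, the noise vectors are independent and centered, and so are the quantization errors. All cross terms therefore vanish, and by \eqref{eq:rho},
\begin{equation}\label{eq:orth}
r_{k+1}=\EE\|\bar\by-\bx^*\|^2+\rho\,\alpha_k^2G^2+\EE\|\bar\bw\|^2.
\end{equation}
Assumption~\ref{as:Q} and \eqref{eq:move} give $\EE\|\bar\bw\|^2\leq\frac qM(\alpha_k^2G^2+d\tau_k^2)$. Hence
\begin{equation}\label{eq:step1}
r_{k+1}\leq\EE\|\bar\by-\bx^*\|^2+\alpha_k^2W.
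\end{equation}

\emph{Step 2: One device.}
Choose $i$ uniformly from $\cS_k$, so that $i$ is uniform on $[N]$. Write $\by_t$, $\bg_t$, and $F_t=f_i(\cdot\,;\xi^{(i)}_{k,t})$ for its local models, gradients, and mini-batch losses. Convexity of $F_t$, used at $\by_t$ and then at $\bx_k$, gives
\[
\langle\bg_t,\by_t-\bx^*\rangle\geq F_t(\by_t)-F_t(\bx^*)\geq F_t(\bx_k)-F_t(\bx^*)+\langle\nabla F_t(\bx_k),\by_t-\bx_k\rangle .
\]
The random function $F_t$ is independent of $\bx_k$, has mean $f$, and has the same law as $F_0$. Thus
\[
\EE[F_t(\bx_k)-F_t(\bx^*)]=\EE[f(\bx_k)-f(\bx^*)]\geq\frac\mu2r_k,\qquad
\EE\|\nabla F_t(\bx_k)\|^2=\EE\|\bg_0\|^2\leq G^2 .
\]
By Cauchy--Schwarz and \eqref{eq:move}, it follows that $\EE\langle\bg_t,\by_t-\bx^*\rangle\geq\frac\mu2r_k-t\eta_kG^2$. Expanding the square of $\by_{t+1}-\bx^*=\by_t-\bx^*-\eta_k\bg_t$ now yields
\[
\EE\|\by_{t+1}-\bx^*\|^2\leq\EE\|\by_t-\bx^*\|^2-\mu\eta_kr_k+(2t+1)\eta_k^2G^2 .
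\]
Sum over $t<E$, using $\sum_{t<E}(2t+1)=E^2$. Since $\bar\by$ is the mean of $\by_E$ over the choice of $i$, Jensen's inequality gives
\begin{equation}\label{eq:step2}
\EE\|\bar\by-\bx^*\|^2\leq\EE\|\by_E-\bx^*\|^2\leq\frac{k}{k+4}\,r_k+\alpha_k^2G^2 .
\end{equation}

\emph{Step 3: The recursion.}
Suppose that $r_{k+1}\leq\theta_kr_k+\alpha_k^2V$ for $j\leq k<K$, where $V\geq0$ and $0\leq\theta_k\leq\frac{k}{k+4}$. Put $c_k=\frac{16V}{3\mu^2(k+3)}$. Since
\[
\frac{k}{(k+3)(k+4)}+\frac{3}{(k+4)^2}\leq\frac1{k+4},
\]
we have $\theta_kc_k+\alpha_k^2V\leq c_{k+1}$. Hence $r_{k+1}-c_{k+1}\leq\theta_k(r_k-c_k)$, and so
\begin{equation}\label{eq:step3}
r_K\leq r_j\prod_{k=j}^{K-1}\theta_k+\frac{16V}{3\mu^2(K+3)}.
\end{equation}
By \eqref{eq:step1} and \eqref{eq:step2}, we may take $j=0$, $\theta_k=\frac k{k+4}$, and $V=G^2+W$. As $\theta_0=0$, this proves (a).

\emph{Deduction of (b).}
Use \eqref{eq:orth} with $k=0$ and $\alpha_0=1/\mu$, then strong convexity, and then Jensen's inequality with Assumption~\ref{as:G} at $\bx_1$. This gives
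\begin{equation}\label{eq:absorb}
\rho G^2\leq\mu^2r_1\leq\EE\|\nabla f(\bx_1)\|^2\leq G^2 .
\end{equation}
So $\rho\leq1$ and $W\leq3G^2$. Since $K+3\geq T/E$, and $E\leq6(E-1)^2$ for $E\geq2$, part (a) gives
\[
r_K\leq\frac{64G^2}{3\mu^2}\,\frac ET\leq\frac{128G^2}{\mu^2}\,\frac{(E-1)^2}{T}.
\]
This is the fifth term of \eqref{eq:source}, and the other terms are nonnegative. \hfill$\blacksquare$

\begin{remark}
Inequality \eqref{eq:absorb} shows that, for the unconstrained algorithm, a gradient bound already limits the noise level. The proof of (a) does not use this. It remains valid for any $\rho$ if the server projects each new model onto a closed convex set containing $\bx^*$, because projection preserves \eqref{eq:step1}.
\end{remark}

\subsection{Proof of Part (c)}

Only Step~2 changes. Now $K=T$, $\eta_k=\alpha_k$, and $\bar\by=\bx_k-\alpha_k\bar\bg$, where $\bar\bg$ is the average of the $M$ scheduled gradients.

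Condition on $\bx_k$ and put $\bv_i=\nabla f_i(\bx_k)-\nabla f(\bx_k)$. These vectors sum to zero, so $\sum_{i\neq j}\langle\bv_i,\bv_j\rangle\leq0$. All pairs of devices are equally likely to be scheduled, so Assumption~\ref{as:het} gives $\EE\|\frac1M\sum_{i\in\cS_k}\bv_i\|^2\leq\lambda^2/M$. The mini-batch errors are independent and centered. By Assumption~\ref{as:variance}, $\bar\bg$ therefore has mean $\nabla f(\bx_k)$ and variance at most $\sigma^2/(bM)+\lambda^2/M$.

For $k\geq k_0$ we have $\alpha_k\leq1/L$. The function $\varphi=\frac12\|\cdot\|^2-\alpha_kf$ then satisfies
\[
0\leq\varphi(\by)-\varphi(\bx)-\langle\nabla\varphi(\bx),\by-\bx\rangle\leq\frac{1-\mu\alpha_k}{2}\|\by-\bx\|^2\qquad\text{for all }\bx,\by .
\]
This is a standard characterization of a convex function with $(1-\mu\alpha_k)$-Lipschitz gradient \cite[Theorem~2.1.5]{nesterov}. Here $\nabla\varphi(\bx_k)$ is the conditional mean of $\bar\by$, and $\nabla\varphi(\bx^*)=\bx^*$. Therefore
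\[
\EE\|\bar\by-\bx^*\|^2\leq\Big(\frac{k}{k+4}\Big)^2r_k+\alpha_k^2\Big(\frac{\sigma^2}{bM}+\frac{\lambda^2}{M}\Big).
\]
Now \eqref{eq:step1} and \eqref{eq:step3}, with $j=k_0$ and $\theta_k=(\frac k{k+4})^2$, give \eqref{eq:one}.

If $P\leq4/T$, the first term of \eqref{eq:one} is at most the first term of \eqref{eq:source}. Since $L\geq\mu$, the contributions of $qG^2/M$, $\sigma^2/(bM)$, and $\lambda^2/M$ are covered by the second and third terms of \eqref{eq:source}. What remains is at most $16(1+q)\rho G^2/(3\mu^2T)$, which is the last term of \eqref{eq:source} divided by $24\mu^2$. \hfill$\blacksquare$

\subsection{Impacts of Communication Constraints}

Suppose each message costs $\beta$ bits, so that training uses $B=KM\beta$ bits in total. Then \eqref{eq:main} gives
\[
r_K\leq\frac{16\,G^2\beta}{3\mu^2B}\Big(M+q+(1+q)\frac{32\,d\,\gamma^2\ln(1.25\gamma/\delta)}{\epsilon^2}\Big).
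\]
For fixed $G$, the aggregation period enters this bound only through the subsampling ratio $\gamma$. Without privacy noise, \eqref{eq:main} tends to zero whenever $E=o(T)$, whereas \eqref{eq:source} requires $E=o(\sqrt T)$.

\section{Performance Evaluation on Quadratic Losses}\label{sec:eval}

\subsubsection{Model}
Take $d=1$, $Q(x)=x$, and $\ell(x;\xi)=hx^2/2$ with $h\geq\mu$. Assumptions~\ref{as:smooth}--\ref{as:het} hold with $L=h$ and $q=\sigma=\lambda=0$. The choice of $\epsilon$ can give $\rho$ any positive value. By \eqref{eq:orth},
\begin{equation}\label{eq:quad}
r_{k+1}=(1-h\alpha_k/E)^{2E}\,r_k+\rho\,\alpha_k^2G^2 .
\end{equation}
When $E=1$, only the first and last terms of \eqref{eq:source} are nonzero.

\subsubsection{Consistency and Tightness}
Let $h=\mu$, $x_0=0$, and $\rho=1/2$, with $E$ arbitrary. For $a=\mu\alpha_k\in(0,1]$ we have $(1-a)^2\leq(1-a/E)^{2E}\leq e^{-2a}\leq1-a^2/2$. Induction in \eqref{eq:quad} then gives
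\begin{equation}\label{eq:two}
\frac{G^2}{2\mu^2k}\leq r_k\leq\frac{G^2}{\mu^2},\qquad k\geq1,
\end{equation}
where the lower bound uses $r_1=G^2/(2\mu^2)$ and $\frac{k+16}{(k+4)^2}\geq\frac1{k+1}$. Local iterations only decrease $|x|$, so the upper bound verifies Assumption~\ref{as:G}. The lower bound shows that the order $G^2/(\mu^2K)$ in \eqref{eq:main} is attained for every $E$ and $M$.

\subsubsection{Impact of Curvature}
In the same example, let $E=1$. By \eqref{eq:two}, the right side of \eqref{eq:source} is at most $16G^2/(\mu^2T^2)+64G^2/T$, whatever $k_0$ is. For $\mu=1/16$ and every $T>64$, this is less than $G^2/(2\mu^2T)\leq r_T$. So the last term of \eqref{eq:source} cannot be kept as printed for all $\mu$.

\subsubsection{Impact of the Initial Rounds}
Let $E=1$ and $x_0=1$, and fix $k_0\leq T$ with $P>4/T$. This forces $k_0\geq1$. For $\mu<h<5\mu/4$ we have $k_0\geq4L/\mu-4$, and no factor $1-h\alpha_k$ vanishes.

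At $\rho=0$, the ratio $r_T/r_{k_0}$ tends to $P^2$ as $h\downarrow\mu$. Fix $h$ so that $r_T>16r_{k_0}/T^2$, and then fix $G$ so that $G^2>h^2\max_{k\leq T}r_k$. By \eqref{eq:quad}, each $r_k$ is continuous in $\rho$. For small $\rho>0$, Assumption~\ref{as:G} therefore holds and \eqref{eq:source} fails, even with its last term rescaled. Thus $P\leq4/T$ is exactly the condition needed in Theorem~\ref{th:main}(c).

Reading $k_0$ as $0$ does not remove the difficulty. For $h=6\mu$ and $T=1$ we have $r_1\geq25r_0$, while the right side of \eqref{eq:source} tends to $16r_0$ as $\rho\to0$.

\section{Conclusion}
The convergence of privacy-augmented FedPaq follows from an orthogonal decomposition, a convexity estimate on one device, and a scalar recursion. For $E\geq2$ this proves the bound of~\cite{source} with its stated constants, and it reduces the drift term from quadratic to linear in $E$. For $E=1$ the same recursion proves the bound with a lower limit on $T$ and a rescaled privacy term, both of which are necessary.

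\begin{thebibliography}{10}

\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera~y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{fedpaq}
A.~Reisizadeh, A.~Mokhtari, H.~Hassani, A.~Jadbabaie, and R.~Pedarsani, ``FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization,'' in \emph{Proc. AISTATS}, 2020, arXiv:1909.13014.

\bibitem{source}
N.~Mohammadi, J.~Bai, Q.~Fan, Y.~Song, Y.~Yi, and L.~Liu, ``Differential privacy meets federated learning under communication constraints,'' arXiv:2101.12240, 2021.

\bibitem{li}
X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{Proc. ICLR}, 2020, arXiv:1907.02189.

\bibitem{stich}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019.

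\bibitem{nedic}
A.~Nedi\'c and D.~P. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.}, vol.~12, no.~1, pp.~109--138, 2001.

\bibitem{rahimi}
H.~Rahimi and D.~Kalogerias, ``Convergence of agnostic federated averaging,'' arXiv:2507.10325, 2025.

\bibitem{nemirovski}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{nguyen}
L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg, and M.~Tak\'a\v{c}, ``SGD and Hogwild! Convergence without the bounded gradients assumption,'' in \emph{Proc. ICML}, 2018, arXiv:1802.03801.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
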